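\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\begin{center}
{\Large\textbf{Unbiased Estimation for Schr\"odinger Bridges with\\[4pt] Unbounded Marginals: a Sharp Tail Threshold}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the estimation of expectations under the Brownian Schr\"odinger bridge between two probability measures on $\R^d$, given only independent samples from each of them. Both measures are assumed to put mass at most $e^{-h(R)}$ outside the ball of radius $R$, where $h$ is continuous, non-decreasing, slowly varying and large enough for the expectation to be defined. The test function has polynomial growth of order $k\ge0$. We show that the problem is governed by
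$$
\Lambda_h=\liminf_{R\to\infty}\,h\big(\sqrt{h(R)}\big)/\log R .
$$
If $\Lambda_h>2(d+k)$, the empirical bridge has mean square error $\mathcal{O}(1/n)$ and obeys a central limit theorem, and a randomized multilevel estimator is unbiased, with finite variance and finite expected sample size. This covers all marginals with sub-Gaussian or stretched exponential tails, at every fixed noise level, with no regularity assumption. If $d\ge2$ and $\Lambda_h<2(d+k)$, there is a smooth test function for which no estimator has mean square error $\mathcal{O}(1/n)$ uniformly on the class. Moreover, every estimator that is unbiased on the class then has infinite variance or infinite expected sample size at a generic pair of marginals. This happens for some classes on which all moments are bounded. Cost is counted in samples, not in arithmetic operations.
\end{abstract}

\section{Introduction}

Let $\mu$ and $\nu$ be probability measures on $(\R^d,\mathcal{B}(\R^d))$, $d\in\mathbb{N}$, with finite second moments. They have exactly one coupling of the form
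\begin{equation}\label{eq:form}
\pi(dx,dy)=e^{\langle x,y\rangle}\alpha(dx)\beta(dy),
\end{equation}
with $\alpha$ and $\beta$ $\sigma$-finite and equivalent to $\mu$ and $\nu$ respectively. It is the entropic optimal transport plan for the cost $|x-y|^2/2$; see \cite{nutz}. Joining a pair drawn from $\pi$ by a Brownian bridge gives the \emph{Schr\"odinger bridge} \cite{leonard}, the diffusion process
\begin{equation}\label{eq:sde}
dZ_t=b(Z_t,t)\,dt+dW_t,\qquad Z_0\sim\mu,\quad Z_1\sim\nu,
\end{equation}
where
$$
b(x,t)=\nabla\log\int \exp\Big(\frac{|y|^2}{2}-\frac{|y-x|^2}{2(1-t)}\Big)\beta(dy).
$$
We wish to estimate $\pi(\varphi)=\int\varphi\,d\pi$, and through it expectations of functionals of \eqref{eq:sde}, from independent samples of $\mu$ and $\nu$. Unbiased estimators are of particular interest, because independent copies can be averaged without any communication between processors.

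When $\mu=\delta_0$, \eqref{eq:sde} is the process behind the Schr\"odinger--F\"ollmer sampler \cite{huang}. For that process, with $\nu$ specified by an unnormalized density, Ruzayqat, Beskos, Crisan, Jasra and Kantas \cite{source} obtained an unbiased estimator of finite variance. They freeze a sample, use it in place of the measure that defines the drift, and randomize its size. Their expected cost is infinite, and their analysis rests on upper and lower bounds for a density ratio, which they expect can be relaxed. They also point out that the available schemes for more general bridges \cite{bernton,bortoli} are iterative, and hence less suited to parallel computation. We ask how far the principle of a frozen sample of random size extends to \eqref{eq:sde} when both marginals are accessed by sampling and no boundedness is imposed.

An unbiased estimator with finite variance and finite expected sample size yields an error of order $n^{-1/2}$ from $n$ samples. The question therefore contains that of the parametric rate for $\pi(\varphi)$. For the optimal \emph{value} of the entropic transport problem, this rate is known for sub-Gaussian marginals \cite{mena}. For the \emph{plan}, it was proved in \cite{rs} for compactly supported marginals, and central limit theorems are available for compact supports \cite{gln} and bounded costs \cite{gh}. See \cite{stromme} for the dependence on the noise level and \cite{pnw} for the process \eqref{eq:sde}. Without boundedness, \cite{hkm} treats countable spaces under weighted summability conditions, and \cite{hlp} studies a different estimator under spectral gap and integrability assumptions on the unknown plan. For sub-Gaussian marginals, \cite{wma} estimates the conditional mean of the plan at rates slower than parametric. To our knowledge, the parametric rate for $\pi(\varphi)$ has not been established for general sub-Gaussian marginals.

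Let $\cP_h$ be the class of laws with mass at most $e^{-h(R)}$ outside the ball of radius $R$, for a function $h$ satisfying the regularity assumption (A1) below. Let $\varphi$ be measurable with growth of order $k$, and put
\begin{equation}\label{eq:Lambda}
\Lambda_h=\liminf_{R\to\infty}\frac{h\big(\sqrt{h(R)}\big)}{\log R}\in[0,\infty].
\end{equation}
Our results are as follows.
\begin{enumerate}
\item If $\Lambda_h>2(d+k)$, the bridge between the empirical measures estimates $\pi(\varphi)$ with mean square error (MSE) $\mathcal{O}(1/n)$, uniformly over $\mu,\nu\in\cP_h$, and is asymptotically normal (Theorem \ref{thm:linear}).
\item Under the same condition, an estimator that needs no knowledge of $h$ is unbiased, has bounded variance, and uses on average fewer than two samples from each marginal (Theorem \ref{thm:unbiased}).
\item If $d\ge2$ and $\Lambda_h<2(d+k)$, there is a smooth $\varphi$ for which no estimator has MSE $\mathcal{O}(1/n)$ uniformly on the class. No estimator is then unbiased with finite variance and finite expected sample size at every point of the class (Theorem \ref{thm:lower}).
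\end{enumerate}
Items 1 and 2 apply to all tails of order $\exp(-cR^{\gamma})$, $\gamma>0$, with no assumption on densities, supports or spectral gaps. Item 3 applies to the classes with tails $\exp(-(\log R)^{\gamma})$, $\gamma>1$, so boundedness cannot be replaced by the finiteness of moments. The critical tail lies between these two scales: there, $\sqrt h$ composed with itself is $\sqrt{2(d+k)\log R}$.

The composition in \eqref{eq:Lambda} has a simple origin. Two clusters at distance $r$ exchange a mass of order $e^{-cr^2}$ directly. Once $r$ is a large multiple of $\sqrt{h(R)}$, they exchange more through a thin chain of atoms that winds through the ball of radius $R$. Such a chain can have $R^{d-o(1)}$ links, and a sampling error in the masses of the clusters is repeated on every link. The tail bound allows the clusters a mass $e^{-h(r)}$, so $n$ times the variance can be about $R^{2(d+k)}e^{-h(r)}$. Our upper bound shows that no configuration is substantially worse.

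We do not treat the case $\Lambda_h=2(d+k)$, and we do not claim that the condition is necessary when $d=1$. We also make no claim of finite expected running time; see Remark \ref{rem:time}.

Section \ref{sec:algo} describes the estimators and the assumptions. The theorems are proved in Section \ref{sec:theory}, and Section \ref{sec:examples} evaluates the threshold on examples. Appendix \ref{app} contains the lemmata needed for the upper bound.

\section{Algorithm}\label{sec:algo}

\subsection{The Empirical Bridge}

Let $(X_i,Y_i)$, $i\in\mathbb{N}$, be i.i.d.\ with law $\mu\otimes\nu$. Write $\mu_n$ and $\nu_n$ for the empirical measures of $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$, and $\pi_n$ for their coupling of the form \eqref{eq:form}. It is obtained by scaling the rows and columns of the matrix $(e^{\langle X_i,Y_j\rangle})$. In general $\pi_n(\varphi)$ is biased.

We write $|\cdot|$ for the Euclidean norm, $B_R=\{|x|\le R\}$, and $\|\delta\|$ for the total mass of the variation $|\delta|$ of a signed measure. A function $f(x,y)=f_1(x)+f_2(y)$ is called \emph{additive}. Fix $k\ge0$ and make the following assumption.
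\begin{itemize}
\item[(\textbf{A1})]
\begin{enumerate}
\item[a)] The function $h:[0,\infty)\to[0,\infty)$ is continuous, non-decreasing and slowly varying, that is, $h(cR)/h(R)\to1$ as $R\to\infty$ for every $c>0$.
\item[b)] $\liminf_{R\to\infty}h(R)/\log R>\max\{2,k\}$.
\end{enumerate}
\end{itemize}
Let $\cP_h$ be the set of probability measures $\mu$ on $\R^d$ with $\mu(B_R^c)\le e^{-h(R)}$ for all $R\ge0$. Let $\cF_k$ be the set of measurable $\varphi:\R^{2d}\to\R$ with $|\varphi(x,y)|\le(1+|x|+|y|)^k$. Part b) only ensures that $\pi(\varphi)$ is defined for $\mu,\nu\in\cP_h$ and $\varphi\in\cF_k$. Part a) implies $h(R)=R^{o(1)}$. It does not exclude lighter tails, since $e^{-h}$ is only an upper bound.

\begin{rem}
A Brownian reference with any other fixed variance is reduced to our setting by a dilation of $\R^d$. This replaces $h$ by $h(c\,\cdot)$, which preserves (A1) and $\Lambda_h$. All our results therefore hold at every fixed noise level, with constants that depend on it.
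\end{rem}

\subsection{Unbiased Estimation}

We use the single term estimator of \cite{mcl,rhee} with the antithetic differences of \cite{bg,bgp}. Put $D_0=\varphi(X_1,Y_1)$ and, for $l\ge1$,
$$
D_l=\pi_{2^l}(\varphi)-\tfrac12\big\{\pi'_{2^{l-1}}(\varphi)+\pi''_{2^{l-1}}(\varphi)\big\},
$$
where the last two bridges are built from the first and second halves of the $2^l$ pairs. The method is given in Algorithm \ref{alg}.

\begin{algorithm}[h]
Input: samplers for $\mu$ and $\nu$, and the test function $\varphi$.
\begin{enumerate}
\item Draw $L$ from the mass function $\PP_L(l)\propto2^{-l}(l+1)^{-2}$, $l\in\mathbb{N}_0$.
\item Draw $2^L$ independent pairs from $\mu\otimes\nu$ and compute $D_L$.
\item Return $\widehat{\pi(\varphi)}=D_L/\PP_L(L)$.
\end{enumerate}
\caption{Unbiased estimator for the Schr\"odinger bridge.}
\label{alg}
\end{algorithm}

The normalizing sum of $\PP_L$ exceeds one, so $\E[2^L]\le\sum_{l\ge0}(l+1)^{-2}<2$. The variance is finite provided that
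\begin{equation}\label{eq:needed}
\E[D_l^2]\le C\,2^{-l}(l+1)^{-4}.
\end{equation}
This asks for more than the parametric rate, which would give only $C2^{-l}$.

\begin{rem}\label{rem:time}
A direct computation of $D_l$ involves $4^l$ matrix entries, and $\E[4^L]=\infty$. Our statements on cost concern the number of draws from $\mu$ and $\nu$. The lower bound holds however much computation is allowed.
\end{rem}

\section{Theoretical Results}\label{sec:theory}

\subsection{Establishing the Bound \eqref{eq:needed}}

For an additive function $f$ put $S_n(f)=\mu_n(f_1)+\nu_n(f_2)$ and $\sigma(f)^2=\Var_\mu(f_1)+\Var_\nu(f_2)$. Then
\begin{equation}\label{eq:Sn}
\E[S_n(f)^2]=\{\mu(f_1)+\nu(f_2)\}^2+\sigma(f)^2/n .
\end{equation}

\begin{theorem}\label{thm:linear}
Assume (A1) and $\Lambda_h>2(d+k)$. For any $\mu,\nu\in\cP_h$ and $\varphi\in\cF_k$ there is an additive function $\xi$, with $\xi_1\in L^2(\mu)$ and $\xi_2\in L^2(\nu)$, such that $\varphi-\xi$ is orthogonal in $L^2(\pi)$ to all bounded additive functions, and the following holds. For every $a>0$ there is a $C<\infty$, depending only on $(h,d,k,a)$, such that $\sigma(\xi)^2\le C$ and, for all $n\in\mathbb{N}$,
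\begin{equation}\label{eq:main}
\E\Big[\big(\pi_n(\varphi)-S_n(\xi)\big)^2\Big]\le\frac{C}{n\,\log^{a}(n+1)} .
\end{equation}
In particular $\E[(\pi_n(\varphi)-\pi(\varphi))^2]\le C/n$, and $\sqrt n\,\{\pi_n(\varphi)-\pi(\varphi)\}$ converges in law to $\mathcal{N}(0,\sigma(\xi)^2)$.
\end{theorem}

By a \emph{plan on $B_R$} we mean a measure $e^{\langle x,y\rangle}\alpha(dx)\beta(dy)$, where $\alpha,\beta$ are finite non-zero measures on $B_R$. The \emph{projection} of a function under a plan is its orthogonal projection onto the additive functions in $L^2$ of that plan. As in \cite{rs}, the proof compares $\pi_n$ with the population density evaluated on the sample. We use two radii. The sample lies within the larger one, $R$, where projections are at most polynomially large. A lower bound on the density is used only within the much smaller radius $r$.

\begin{proof}
Constants, $o(1)$ terms and the meaning of `large' depend only on $(h,d,k,a)$.

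\medskip\noindent\emph{Step 1: the scales.}
Since $\Lambda_h>0$ and $h(\rho)=\rho^{o(1)}$, for large $\rho$ we have
\begin{equation}\label{eq:logsq}
\log\rho\le C\,h\big(\sqrt{h(\rho)}\big)\le C\sqrt{h(\rho)} .
\end{equation}
Hence moments of every order are bounded on $\cP_h$. Choose $\lambda<\Lambda_h$ and $\eta\in(0,1/2)$ such that $c_0:=(1-2\eta)\lambda-2(d+k)>0$. For a large integer $j$ define $N,R,r,\tau$ by
$$
N=2^j,\qquad h(R)=5\log N,\qquad r^2=\tfrac1{32}\log N,\qquad \tau=e^{-h(r)} .
$$
As $r$ is a constant multiple of $\sqrt{h(R)}$, slow variation gives $h(r)\ge\lambda\log R$ for large $j$. Using also \eqref{eq:logsq} and $h(\rho)=\rho^{o(1)}$, we obtain
\begin{equation}\label{eq:scales}
\tau\le R^{-\lambda},\qquad R=N^{o(1)},\qquad \tau=N^{-o(1)},\qquad j=R^{o(1)} .
\end{equation}

\medskip\noindent\emph{Step 2: truncation.}
Let $\bar\pi$ be $\pi$ conditioned on $B_R\times B_R$. This is a plan on $B_R$: the restrictions of $\alpha$ and $\beta$ are finite because $e^{\langle x,y\rangle}\ge e^{-R^2}$ there. Its marginals satisfy $\bar\mu\le2\mu$ and $\bar\nu\le2\nu$, and are within total variation distance $2N^{-5}$ of $\mu$ and $\nu$. By Lemma \ref{lem:osc} there is a number $K=CR^{d+k}$ that bounds $|\varphi|$ on $B_R\times B_R$, and also bounds both components of the projection of $\varphi$ under any plan on $B_R$. Let $\xi^j$ be the projection under $\bar\pi$, with its components extended by zero outside $B_R$. In Steps 2--5 we prove that
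\begin{equation}\label{eq:local}
\E\Big[\big(\pi_n(\varphi)-S_n(\xi^j)\big)^2\Big]\le CR^{-c_0}N^{-1},\qquad N\le n\le2N .
\end{equation}

The $n$ pairs can be coupled with $n$ i.i.d.\ pairs from $\bar\mu\otimes\bar\nu$ so that they agree except on an event of probability at most $8N^{-4}$. We have $|\pi_n(\varphi)|\le C\{1+\mu_n(|\cdot|^k)+\nu_n(|\cdot|^k)\}$, which has a bounded fourth moment. By Cauchy--Schwarz the exceptional event contributes at most $CK^2N^{-2}$ to \eqref{eq:local}, and this is negligible by \eqref{eq:scales}. So, until Step 6, the sample is drawn from $\bar\mu\otimes\bar\nu$.

\medskip\noindent\emph{Step 3: a decomposition.}
Let $p=d\bar\pi/d(\bar\mu\otimes\bar\nu)$, in the version \eqref{eq:p}. Put
$$
G_1=\Big\{x\in B_r\cap B_R:\ \int_{B_r}p(x,y)\,\bar\nu(dy)\ge\tfrac12,\quad \sup_{y\in B_R}p(x,y)\le N^{1/16}\Big\},
$$
and define $G_2$ by exchanging the two variables. Markov's inequality, Lemma \ref{lem:density} b) and \eqref{eq:scales} give $\bar\mu(G_1^c)\le2\tau+4\tau+CR^{2d}N^{-1/16}\le C\tau$, and likewise for $G_2$. By Lemma \ref{lem:density} b) and c),
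\begin{equation}\label{eq:pbounds}
\int p^2\,d(\bar\mu\otimes\bar\nu)\le CR^{2d},\qquad p\ge\tfrac14N^{-1/8}\quad\text{on }G_1\times G_2 .
\end{equation}
Let $\Omega$ be the event that $\mu_n(G_1)\ge1/2$ and $\nu_n(G_2)\ge1/2$. By Hoeffding's inequality, $\Omega^c$ contributes at most $CK^2e^{-N/8}$ to \eqref{eq:local}. We work on $\Omega$.

Let $\Gamma_0=p\,(\mu_n\otimes\nu_n)$ and $\Gamma_1=\pi_n$. These are plans on $B_R$ with the same finite support. The marginals of $\Gamma_1-\Gamma_0$ are $\delta_1=e_1\mu_n$ and $\delta_2=e_2\nu_n$, where
$$
e_1(x)=1-\nu_n\big(p(x,\cdot)\big),\qquad e_2(y)=1-\mu_n\big(p(\cdot,y)\big).
$$
Let $(\Gamma_t)$ be the interpolation of Lemma \ref{lem:path}, and write the projection of $\varphi$ under $\Gamma_t$ as $\xi^j+\Delta_t$. That lemma and the identity $\delta_1(\xi^j_1)+\delta_2(\xi^j_2)=S_n(\xi^j)-\Gamma_0(\xi^j)$ give
$$
\pi_n(\varphi)-S_n(\xi^j)=\Gamma_0(\varphi-\xi^j)+\int_0^1\big\{\delta_1(\Delta_{t,1})+\delta_2(\Delta_{t,2})\big\}\,dt .
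$$
Since $\delta_1$ and $\delta_2$ have the same total mass, we may move a constant from one component of $\Delta_t$ to the other. We choose it so that $\int_{G_2}\Delta_{t,2}\,d\nu_n=0$. Both components are then bounded by $4K$. Thus $|\pi_n(\varphi)-S_n(\xi^j)|\le T_1+T_2+T_3$, where
\begin{gather*}
T_1=|\Gamma_0(\varphi-\xi^j)|,\qquad
T_2=\sup_{t\in[0,1]}\Big|\int_{G_1}\Delta_{t,1}\,d\delta_1+\int_{G_2}\Delta_{t,2}\,d\delta_2\Big|,\\
T_3=4K\big\{|\delta_1|(G_1^c)+|\delta_2|(G_2^c)\big\}.
\end{gather*}

\medskip\noindent\emph{Step 4: the terms $T_1$ and $T_2$.}
Let $g=p\,(\varphi-\xi^j)$. By the definition of $\xi^j$, integrating $g$ in either variable against the corresponding marginal gives zero almost everywhere. The $n^2$ variables $g(X_i,Y_{i'})$ are therefore centered and uncorrelated, and \eqref{eq:pbounds} yields
\begin{equation}\label{eq:T1}
\E[T_1^2]\le CK^2R^{2d}n^{-2}=N^{-2+o(1)} .
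\end{equation}

Let $\zeta_1,\zeta_2$ be the marginals of the signed measure $g\,(\mu_n\otimes\nu_n)$, and put
$$
U=\|\delta_1\|+\|\delta_2\|+K^{-1}(\|\zeta_1\|+\|\zeta_2\|).
$$
For $\bar\mu$-almost every $x$, both $e_1(x)$ and $\nu_n(g(x,\cdot))$ are averages of $n$ centered i.i.d.\ variables, and the same holds with the variables exchanged. Jensen's inequality and \eqref{eq:pbounds} then give $\E[U^2]\le CR^{2d}/n$.

As $\varphi-\xi^j-\Delta_t$ is orthogonal to $\Delta_t$ in $L^2(\Gamma_t)$, we have $\Gamma_t(\Delta_t^2)=\Gamma_t((\varphi-\xi^j)\Delta_t)$. Lemma \ref{lem:path} gives $\|\Gamma_t-\Gamma_0\|\le CR^dU$, so we may replace $\Gamma_t$ by $\Gamma_0$ on both sides at a cost $CK^2R^dU$. Hence
\begin{equation}\label{eq:energy}
\Gamma_0(\Delta_t^2)\le\zeta_1(\Delta_{t,1})+\zeta_2(\Delta_{t,2})+CK^2R^dU\le CK^2R^dU .
\end{equation}
On the other hand, by \eqref{eq:pbounds} and the centering of $\Delta_{t,2}$,
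$$
\Gamma_0(\Delta_t^2)\ge\tfrac14N^{-1/8}\Big\{\nu_n(G_2)\int_{G_1}\Delta_{t,1}^2\,d\mu_n+\mu_n(G_1)\int_{G_2}\Delta_{t,2}^2\,d\nu_n\Big\}.
$$
Combining this with \eqref{eq:energy} and Cauchy--Schwarz, on $\Omega$ we get
$$
T_2^2\le CN^{1/8}K^2R^d\,U\,Q,\qquad Q:=\int_{G_1}e_1^2\,d\mu_n+\int_{G_2}e_2^2\,d\nu_n .
$$
For $x\in G_1$ the summands of $e_1(x)$ are bounded by $N^{1/16}$, so $\E[e_1(x)^4]\le CN^{1/4}n^{-2}$, and similarly for $e_2$. Thus $\E[Q^2]\le CN^{1/4}n^{-2}$, and
\begin{equation}\label{eq:T2}
\E[T_2^2\,\mathbf{1}_\Omega]\le CN^{1/8}K^2R^d\cdot R^dn^{-1/2}\cdot N^{1/8}n^{-1}=N^{-5/4+o(1)} .
\end{equation}

\medskip\noindent\emph{Step 5: the term $T_3$.}
Let $s(x)^2=\int p(x,y)^2\,\bar\nu(dy)$, so that $\E[e_1(x)^2]\le s(x)^2/n$. Minkowski's inequality, applied conditionally on $X_1,\dots,X_n$, gives
\begin{equation}\label{eq:mink}
\E\big[|\delta_1|(G_1^c)^2\big]\le\frac1n\,\E\big[\mu_n(s\mathbf{1}_{G_1^c})^2\big]\le\frac1n\Big(\int_{G_1^c}s\,d\bar\mu\Big)^2+\frac{CR^{2d}}{n^2}.
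\end{equation}
Put $\rho_i=2^ir$. Partition $\R^{2d}$ into $B_r\times B_r$ and the rectangles
$$
(B_{\rho_{i+1}}\setminus B_{\rho_i})\times B_{\rho_{i+1}},\qquad B_{\rho_i}\times(B_{\rho_{i+1}}\setminus B_{\rho_i}),\qquad i\ge0,
$$
and intersect each piece with $G_1^c\times\R^d$. The first piece has $\bar\pi$-mass at most $C\tau$, and those of index $i$ have mass at most $2e^{-h(\rho_i)}$. Subadditivity of the square root and Lemma \ref{lem:density} a) give
$$
\int_{G_1^c}s\,d\bar\mu\le C\sum_{i\ge0}\rho_i^d\,e^{-h(\rho_i)/2}\le C\tau^{1/2-\eta}\sum_{i\ge0}\rho_i^d\,e^{-\eta h(\rho_i)}\le C\tau^{1/2-\eta},
$$
where the last step uses \eqref{eq:logsq}. The same bounds hold for $\delta_2$. By \eqref{eq:mink} and \eqref{eq:scales},
$$
\E[T_3^2]\le CK^2\tau^{1-2\eta}N^{-1}+N^{-2+o(1)}\le CR^{-c_0}N^{-1}.
$$
Together with \eqref{eq:T1}, \eqref{eq:T2} and $R=N^{o(1)}$, this proves \eqref{eq:local}.

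\medskip\noindent\emph{Step 6: the limit $j\to\infty$.}
We return to samples from $\mu\otimes\nu$. Since $j=R^{o(1)}$, the right side of \eqref{eq:local} is at most $Cj^{-a-2}2^{-j}$ for all $j\ge j_0$. Apply \eqref{eq:local} at $n=2^{j+1}$ with the indices $j$ and $j+1$, and use \eqref{eq:Sn}. With $m_j=\mu(\xi^j_1)+\nu(\xi^j_2)$, this gives
$$
|m_{j+1}-m_j|\le Cj^{-1-a/2}2^{-j/2},\qquad \sigma(\xi^{j+1}-\xi^j)\le Cj^{-1-a/2}.
$$
Normalize the components so that $\mu(\xi_1^j)=0$. They then converge in $L^2(\mu)$ and $L^2(\nu)$ to those of an additive function $\xi$. Moreover $\sigma(\xi)\le\sigma(\xi^{j_0})+C\le C$, and by \eqref{eq:Sn}
$$
\E[S_n(\xi-\xi^j)^2]\le Cj^{-a}2^{-j},\qquad 2^j\le n\le2^{j+1}.
$$
With \eqref{eq:local}, this proves \eqref{eq:main} for $n\ge2^{j_0}$. For smaller $n$, both $\pi_n(\varphi)$ and $S_n(\xi)$ have bounded second moments.

For bounded additive $f$ we have $\int_{B_R\times B_R}(\varphi-\xi^j)f\,d\pi=0$, and $j\to\infty$ gives $\pi((\varphi-\xi)f)=0$. Taking $f=1$ shows that $\E[S_n(\xi)]=\pi(\varphi)$. The last two assertions now follow from \eqref{eq:main} and the classical central limit theorem.
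\end{proof}

\begin{theorem}\label{thm:unbiased}
Assume (A1) and $\Lambda_h>2(d+k)$. There is a $C<\infty$, depending only on $(h,d,k)$, such that for any $\mu,\nu\in\cP_h$ and $\varphi\in\cF_k$ the output of Algorithm \ref{alg} has mean $\pi(\varphi)$ and second moment at most $C$. Averaging independent copies gives an MSE of $\epsilon^2$, $\epsilon\in(0,1)$, with an expected number of samples $\mathcal{O}(\epsilon^{-2})$.
\end{theorem}

\begin{proof}
The statistic $S_{2^l}(\xi)$ is the average of its two half-sample versions. It therefore cancels from $D_l$, and \eqref{eq:main} with $a=4$ gives \eqref{eq:needed}. The second moment of the output is
$$
\sum_{l\ge0}\frac{\E[D_l^2]}{\PP_L(l)}\le C\sum_{l\ge0}(l+1)^{-2}.
$$
Its mean is $\sum_l\E[D_l]=\lim_l\E[\pi_{2^l}(\varphi)]=\pi(\varphi)$.
\end{proof}

\begin{rem}
Under the same assumptions, functionals of \eqref{eq:sde} are handled without discretizing the equation or estimating its drift. Let $\Phi$ be a measurable path functional with $|\Phi(\omega)|\le(1+\sup_t|\omega_t|)^k$. Draw one standard Brownian bridge $V$, freeze it, and run Algorithm \ref{alg} with
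$$
\varphi_V(x,y)=\Phi\big(((1-t)x+ty+V_t)_{t\in[0,1]}\big).
$$
Since $\varphi_V/(1+\sup_t|V_t|)^k\in\cF_k$, Theorem \ref{thm:unbiased} applies conditionally on $V$. The output has mean $\E[\Phi(Z)]$ and finite variance.
\end{rem}

\subsection{Sharpness of the Threshold}

A \emph{sequential estimator} reads the pairs $(X_i,Y_i)$ in order, may use independent auxiliary randomness, and returns a real number $H$ at a stopping time $T$. It is \emph{unbiased on $\cP_h$} if $T<\infty$ almost surely and $\E[H]=\pi(\varphi)$ for all $\mu,\nu\in\cP_h$. We give $\cP_h\times\cP_h$ the total variation metric, for which it is complete.

\begin{theorem}\label{thm:lower}
Assume (A1), $d\ge2$ and $\Lambda_h<2(d+k)$. There is an infinitely differentiable $\varphi\in\cF_k$ with the following properties.
\begin{enumerate}
\item[a)] With the infimum taken over all estimators $H_n$ based on $n$ pairs,
$$
\limsup_{n\to\infty}\ n\,\inf_{H_n}\sup_{\mu,\nu\in\cP_h}\E\big[(H_n-\pi(\varphi))^2\big]=\infty .
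$$
\item[b)] For any sequential estimator that is unbiased on $\cP_h$, the pairs $(\mu,\nu)$ at which both $\Var(H)$ and $\E[T]$ are finite form a meagre subset of $\cP_h\times\cP_h$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\lambda\in(\Lambda_h,2(d+k))$, and let $R\to\infty$ along a sequence on which $h(\sqrt{h(R)})\le\lambda\log R$. Put $r^2=2(7d+4)h(R)$, so that $r\to\infty$ and $r=R^{o(1)}$. We thin the sequence so that each value of $r$ exceeds the preceding value of $R$, and discard finitely many terms as needed.

\medskip\noindent\emph{Step 1: the chain and the test function.}
Let $J=\lfloor R/(4\sqrt d\,r)\rfloor$. The grid $\{1,\dots,2J\}^d$ has a Hamiltonian cycle. Indeed, a Hamiltonian path in $d-1$ coordinates exhibits a spanning rectangular grid with an even side, and such a grid has a Hamiltonian cycle. Delete an edge of the cycle at the corner $(1,\dots,1)$ and traverse the resulting path from that corner. Multiply it by $2$, insert the midpoints of its edges, drop the final vertex, and multiply by $r$. This gives distinct points $z_0,\dots,z_\ell\in r\mathbb{Z}^d$, where $\ell=2(2J)^d-3$ is odd, $\ell\le R^d$ and $\ell=R^{d-o(1)}$. They have the following properties.
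\begin{itemize}
\item Consecutive points are at distance $r$, and all other pairs are at distance at least $\sqrt2\,r$. Indeed, by parity a pair at distance $r$ consists of a midpoint and a grid vertex, and that vertex must be an end of the bisected edge.
\item $2\sqrt2\,r\le|z_i|\le R$ for all $i$, and $z_0,z_1,z_{\ell-1},z_\ell\in B_{c_dr}$, where $c_d=2\sqrt d+4$.
\item $\sum_{i\ge2\text{ even}}|z_i|^k\ge c\,\ell R^k$, since half of the grid vertices have first coordinate above $J$.
\end{itemize}
Let $\theta:\R^d\to[0,1]$ be smooth and supported in $B_1$, with $\theta(0)=1$. Define $\varphi$ as the sum, over all $R$ in the sequence, of the functions
$$
\sum_{i\ge2\text{ even}}|z_i|^k\,\theta(x-z_i)\,\theta(y-z_{i-1}).
$$
The supports of all these terms are disjoint and locally finite, so $\varphi$ is smooth and belongs to $\cF_k$.

\medskip\noindent\emph{Step 2: two bridges.}
Call $(\mu_*,\nu_*)$ a \emph{base pair} if, for some $R_0<\infty$ and $\eta>0$, both measures are supported in $B_{R_0}$ and give mass at most $(1-\eta)e^{-h(\rho)}$ to $B_\rho^c$ for all $\rho\ge0$. Base pairs are dense in $\cP_h\times\cP_h$: restrict a measure to $B_{R_0}$, multiply it by $1-\eta$, and put the missing mass at the origin. Fix a base pair. Its bridge can be written as $\pi_*=e^{-|x-y|^2/2}\alpha_*(dx)\beta_*(dy)$ with $\alpha_*,\beta_*$ finite. Constants may now depend on this pair. Put
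$$
\tau=\tfrac14e^{-h(c_dr)},\qquad m=\frac{e^{-h(R)}}{8\ell},\qquad t=\frac m\ell .
$$
For large $R$ we have $\tau\ge2\ell m$. Also $\tau\to0$, and $\tau\ge R^{-\lambda-o(1)}$ by slow variation. For $s\in\{0,1\}$, assign to the link between $z_{i-1}$ and $z_i$ the mass
$$
m^s_1=\tau-st,\qquad m^s_i=m+(-1)^ist\quad(2\le i\le\ell-1),\qquad m^s_\ell=\tau .
$$
Define $w^s_0,\dots,w^s_\ell$ by $w^s_1=\sqrt m$ and $w^s_{i-1}w^s_i=m^s_i$. For $3\le i\le\ell-1$ we have $w^s_i/w^s_{i-2}=m_i^s/m_{i-1}^s=1+\mathcal{O}(1/\ell)$. So $w_1^s,\dots,w^s_{\ell-1}$ are within a constant factor of $\sqrt m$, and all the weights are at most $C/\sqrt m$. Let
$$
\Gamma^s(dx,dy)=e^{-|x-y|^2/2}\Big(\alpha_*+e^{r^2/4}\sum_{i\text{ even}}w^s_i\delta_{z_i}\Big)(dx)\,\Big(\beta_*+e^{r^2/4}\sum_{i\text{ odd}}w^s_i\delta_{z_i}\Big)(dy).
$$
Let $\pi^s$ be $\Gamma^s$ normalized to a probability measure, with marginals $\mu^s,\nu^s$. As $\pi^s$ has the form \eqref{eq:form}, it is the bridge between $\mu^s$ and $\nu^s$.

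Let $\bar\Gamma^s$ be the sum of $\pi_*$ and the $\ell$ atoms of $\Gamma^s$ on the links, whose masses are $m^s_i$. The remaining part of $\Gamma^s$ comes from pairs at distance at least $\sqrt2\,r$, once $R$ is large. Hence, for large $R$,
\begin{equation}\label{eq:stray}
\|\Gamma^s-\bar\Gamma^s\|\le C\ell^2m^{-1}e^{-r^2/2}\le t^2 .
\end{equation}
The last inequality holds because $\ell\le R^d\le e^{dh(R)}$, which gives $\ell^4m^{-3}\le Ce^{(7d+3)h(R)}$.

We check that $\mu^s,\nu^s\in\cP_h$ for large $R$. The total mass of $\Gamma^s$ is at least one. The positive measure $\Gamma^s-\pi_*$ has mass at most $4\tau$, and each of its marginals has mass at most $2\ell m$ outside $B_{c_dr}$. So the mass of $B_\rho^c$ under $\mu^s$ or $\nu^s$ is at most
$$
\begin{cases}
(1-\eta)e^{-h(\rho)}+4\tau,&\rho<R_0,\\
4\tau=e^{-h(c_dr)},&R_0\le\rho<c_dr,\\
2\ell m\le e^{-h(R)},&c_dr\le\rho<R,\\
0,&\rho\ge R.
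\end{cases}
$$
In each case this is at most $e^{-h(\rho)}$. We also see that $(\mu^s,\nu^s)\to(\mu_*,\nu_*)$ in total variation.

\medskip\noindent\emph{Step 3: proof of a).}
The measures $\bar\Gamma^0$ and $\bar\Gamma^1$ have the same total mass, which lies in $[1,2]$, and the same second marginal. Their first marginals differ only by a transfer of mass $t$ from $z_0$ to $z_{\ell-1}$, two atoms that have mass at least $\tau$ when $s=0$. With \eqref{eq:stray}, it follows that the squared Hellinger distance between $\mu^0\otimes\nu^0$ and $\mu^1\otimes\nu^1$ is at most $Ct^2/\tau$. Take $n=\lfloor c\tau/t^2\rfloor$ with $c$ small. Then $n\to\infty$, and the two laws of $n$ pairs are within total variation distance $1/2$.

On this chain, $\varphi$ vanishes on the odd links and equals $|z_i|^k$ on the link of even index $i$. Therefore
$$
\Delta:=\pi^1(\varphi)-\pi^0(\varphi)\ge c\,t\ell R^k-Ct^2R^k\ge c'\,t\ell R^k,
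$$
and
\begin{equation}\label{eq:gap}
n\Delta^2\ge c\,\tau\ell^2R^{2k}\ge R^{2(d+k)-\lambda-o(1)}\to\infty .
\end{equation}
By Le Cam's two-point argument, any estimator based on $n$ pairs errs by at least $\Delta/2$, with probability at least $1/4$, under one of the two laws. This proves a).

\medskip\noindent\emph{Step 4: proof of b).}
The map $(\mu,\nu)\mapsto\E[H^2+T]$ is the increasing limit, as $i\to\infty$, of
$$
\E\big[\min\{H^2,i\}\mathbf{1}_{\{T\le i\}}+\min\{T,i\}\big].
$$
Each of these is the mean of a bounded function of $i$ pairs and the auxiliary randomness, so it is continuous in total variation. Hence the sets $A_v=\{(\mu,\nu):\E[H^2+T]\le v\}$, $v\in\mathbb{N}$, are closed. It suffices to show that they have empty interior.

Suppose that $A_v$ has non-empty interior, and choose a base pair in that interior. For large $R$ both pairs $(\mu^s,\nu^s)$ lie in $A_v$. Run $M=\lfloor n/(100v)\rfloor$ independent copies of the estimator. Under either law, Markov's inequality shows that with probability at least $0.99$ they read at most $n$ pairs in total. By Chebyshev's inequality, their average is within $10\sqrt{v/M}$ of $\pi^s(\varphi)$ with probability at least $0.99$. By \eqref{eq:gap}, $10\sqrt{v/M}<\Delta/2$ for large $R$. We obtain a test of $s$ that uses $n$ pairs and has both error probabilities at most $0.02$. This contradicts the total variation bound of Step 3.
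\end{proof}

\section{Examples}\label{sec:examples}

\begin{enumerate}
\item[(a)] \textbf{Sub-Gaussian and stretched exponential tails.}
Suppose that both marginals give mass at most $Ce^{-cR^\gamma}$ to $B_R^c$, for some $c,\gamma>0$. They belong to $\cP_h$ for
$$
h(R)=\max\big\{0,\exp(\sqrt{\log(1+R)})-C'\big\}
$$
with $C'$ large. This function satisfies (A1), and $\log h(\sqrt{h(R)})\sim2^{-1/2}(\log R)^{1/4}$, so $\Lambda_h=\infty$. Theorems \ref{thm:linear} and \ref{thm:unbiased} hold in every dimension and for every test function of polynomial growth.

\item[(b)] \textbf{Polynomial and log-normal tail bounds.}
Let $h(R)=q\log(1+R)$ with $q>\max\{2,k\}$, or $h(R)=\log^\gamma(1+R)$ with $\gamma>1$. Then $h(\sqrt{h(R)})$ is at most a power of $\log\log R$, so $\Lambda_h=0$. For $d\ge2$, Theorem \ref{thm:lower} applies already with $k=0$, that is, to a bounded test function. In the second case all moments are bounded on $\cP_h$. The conclusion concerns the class, and not the log-normal laws themselves.

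\item[(c)] \textbf{The critical scale.}
Every value $\lambda\in(0,\infty)$ of $\Lambda_h$ occurs under (A1), so the constant $2(d+k)$ does separate admissible classes. Let $\psi(R)=\sqrt{\lambda\log R}$. Take $a_0$ large, $a_1=2a_0$ and $a_{i+2}=\psi^{-1}(a_i)$. Let $g$ be the increasing affine map from $[a_1,a_2]$ onto $[a_0,a_1]$, and extend it successively to the intervals $[a_i,a_{i+1}]$, $i\ge2$, by $g=g^{-1}\circ\psi$. Then $g\circ g=\psi$. So $h=g^2$, taken constant on $[0,a_1]$, satisfies $h(\sqrt{h(R)})=\lambda\log R$ for large $R$.

It remains to check (A1). On $[a_1,a_3]$ the slope of $g$ is at most $1/2$, so $g(R)\le R/2$ there. For $R\ge a_3$, the identity $\psi\circ g=g\circ\psi$ reads $\log g(R)=g(\psi(R))^2/\lambda$. By induction it gives $g(R)\le R^{1/4}\le R/2$. Differentiating it shows that $\chi(R)=Rg'(R)/g(R)$ satisfies
$$
\chi(R)=\chi(\psi(R))\,\frac{g(\psi(R))^2}{\psi(R)^2}\le\tfrac14\chi(\psi(R))
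$$
away from the points $a_i$. Thus $\chi(R)\to0$ and $h$ is slowly varying. Part b) of (A1) follows from \eqref{eq:logsq}.
\end{enumerate}

\appendix

\section{Technical Results for Theorem \ref{thm:linear}}\label{app}

In this appendix $R\ge1$, and constants depend only on $d$. For a plan $\Gamma=e^{\langle x,y\rangle}\alpha(dx)\beta(dy)$ on $B_R$ of total mass one, we write $\mu,\nu$ for its marginals. Its density with respect to $\mu\otimes\nu$ has the version
\begin{equation}\label{eq:p}
p(x,y)=\frac{e^{\langle x,y\rangle}}{\int e^{\langle x,y'\rangle}\beta(dy')\int e^{\langle x',y\rangle}\alpha(dx')},\qquad x,y\in B_R .
\end{equation}
Then $P(x,dy)=p(x,y)\nu(dy)$ and $p(x,y)\mu(dx)$ are probability measures for every $x$ and every $y$ respectively, and
\begin{equation}\label{eq:cross}
p(x,y)\,p(x',y')=e^{\langle x-x',y-y'\rangle}\,p(x,y')\,p(x',y).
\end{equation}
Since $p$ is bounded above and away from zero, the additive functions form a closed subspace of $L^2(\Gamma)$, and their components lie in $L^2(\mu)$ and $L^2(\nu)$. So projections exist.

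The first lemma uses Minty's change of variables; see \cite{cpt} for another use of it in entropic transport.

\begin{lem}\label{lem:osc}
For any plan $\Gamma$ on $B_R$ and any bounded measurable $\varphi$ on $B_R\times B_R$, the projection $\xi$ of $\varphi$ under $\Gamma$ has a version with
$$
\sup|\xi_1|+\sup|\xi_2|\le CR^d\sup|\varphi| .
$$
\end{lem}

\begin{proof}
We may assume that $\Gamma$ has mass one and $|\varphi|\le1$. Let $M(x)=\int y\,P(x,dy)$ and $z(x)=x+M(x)\in B_{2R}$. The two Kullback--Leibler divergences between $P(x,\cdot)$ and $P(x',\cdot)$ add up to
$$
\langle x-x',M(x)-M(x')\rangle\le\tfrac14|z(x)-z(x')|^2 .
$$
By Pinsker's inequality, $|P(x,S)-P(x',S)|\le|z(x)-z(x')|/4$ for all Borel $S$. Partition $B_{2R}$ into at most $CR^d$ Borel sets of diameter at most one, and call their non-empty preimages under $z$ \emph{cells}.

Put $u=\xi_1$ and $v=-\xi_2$. In each cell $D$ pick a point $x_D$, and let $t_D$ be a median of $v$ under $P(x_D,\cdot)$. Then
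\begin{equation}\label{eq:median}
P(x,\{v\le t_D\})\ge\tfrac14,\qquad P(x,\{v\ge t_D\})\ge\tfrac14,\qquad x\in D .
\end{equation}
For $t\in\R$, let $E_t$ be the set of $(x,y)$ for which exactly one of $u(x)$ and $v(y)$ exceeds $t$. The function $\varphi-u+v$ is orthogonal to all square integrable functions of $x$, and to $\mathbf{1}_{\{u(x)>t\}}-\mathbf{1}_{\{v(y)>t\}}$. These two facts give
\begin{gather}
\Big|\int\{u(x)-v(y)\}\,P(x,dy)\Big|\le1\quad\text{for }\mu\text{-almost every }x,\label{eq:node}\\
\int_{E_t}|u(x)-v(y)|\,d\Gamma\le\Gamma(E_t).\label{eq:cut}
\end{gather}

Suppose that $|t-t_D|\ge22$ for every cell $D$. We claim that, whenever $x$ satisfies \eqref{eq:node},
\begin{equation}\label{eq:claim}
I(x):=\int\mathbf{1}_{E_t}(x,y)\,|u(x)-v(y)|\,P(x,dy)\ge2\int\mathbf{1}_{E_t}(x,y)\,P(x,dy).
\end{equation}
Let $x\in D$, and assume first that $t_D\le t-22$. There are three cases.
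\begin{itemize}
\item If $u(x)>t$, then \eqref{eq:median} gives $I(x)\ge22/4\ge2$.
\item If $u(x)\le t-2$, then $|u(x)-v(y)|\ge2$ whenever $(x,y)\in E_t$.
\item If $t-2<u(x)\le t$, then $\int(u(x)-v(y))_+P(x,dy)\ge5$ by \eqref{eq:median}. Hence $\int(v(y)-u(x))_+P(x,dy)\ge4$ by \eqref{eq:node}. The points with $v(y)\le t$ contribute at most $2$ to this integral, so $I(x)\ge2$.
\end{itemize}
In each case \eqref{eq:claim} holds. When $t_D\ge t+22$ the argument is the same, with the cases $u(x)\le t$, $u(x)\ge t+2$ and $t<u(x)<t+2$.

Integrating \eqref{eq:claim} and comparing with \eqref{eq:cut} gives $\Gamma(E_t)=0$. As $\Gamma$ is equivalent to $\mu\otimes\nu$, either $u$ and $v$ both exceed $t$ almost everywhere, or both are at most $t$ almost everywhere. Let $t_-$ be the smaller of their essential infima and $t_+$ the larger of their essential suprema. We have shown that every point of $(t_-,t_+)$ is within $22$ of some $t_D$. Hence $t_+-t_-\le CR^d$. Subtracting $t_-$ from both $u$ and $v$ leaves $\xi$ unchanged and gives the result.
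\end{proof}

\begin{lem}\label{lem:path}
Let $\Gamma_0,\Gamma_1$ be plans on $B_R$ with the same finite support, and let $\delta_1,\delta_2$ be the marginals of $\Gamma_1-\Gamma_0$. They are joined by a continuously differentiable family $(\Gamma_t)_{t\in[0,1]}$ of plans with that support such that, for every $\varphi$,
$$
\frac{d}{dt}\Gamma_t(\varphi)=\delta_1(\xi_{t,1})+\delta_2(\xi_{t,2}),
$$
where $\xi_t$ is the projection of $\varphi$ under $\Gamma_t$. Moreover $\|\Gamma_t-\Gamma_0\|\le CR^d(\|\delta_1\|+\|\delta_2\|)$.
\end{lem}

\begin{proof}
Let $\Gamma_t$ be the unique plan with the same marginals as $(1-t)\Gamma_0+t\Gamma_1$. Then $\Gamma_t=e^{f_t}\Gamma_0$ with $f_t$ additive. On the finite-dimensional space of additive functions, the gradient of $f\mapsto\Gamma_0(e^f)$ records the marginals of $e^f\Gamma_0$, and the Hessian is positive definite. By the inverse function theorem, $f_t$ is continuously differentiable in $t$. Its derivative $\dot f_t$ is additive, and $\dot f_t\Gamma_t$ has marginals $\delta_1,\delta_2$. Therefore
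$$
\frac{d}{dt}\Gamma_t(\varphi)=\Gamma_t(\varphi\dot f_t)=\Gamma_t(\xi_t\dot f_t)=\delta_1(\xi_{t,1})+\delta_2(\xi_{t,2}).
$$
The last assertion follows from Lemma \ref{lem:osc}, by integrating in $t$ and taking the supremum over $|\varphi|\le1$.
\end{proof}

Covering bounds on $\int p^2$, as in part b) below, are due to Stromme \cite{stromme}. Part a) is a local version whose constant does not involve $R$.

\begin{lem}\label{lem:density}
Let $\Gamma$ be a plan on $B_R$ of mass one. The following statements hold, as do those obtained by exchanging $x$ and $y$.
\begin{enumerate}
\item[a)] For $\rho\ge1$ and Borel sets $A,S\subset B_\rho\cap B_R$,
$$
\int_A\Big(\int_Sp(x,y)^2\,\nu(dy)\Big)^{1/2}\mu(dx)\le C\rho^d\,\Gamma(A\times S)^{1/2}.
$$
\item[b)] $\displaystyle\int p^2\,d(\mu\otimes\nu)\le\int\sup_{y\in B_R}p(x,y)\,\mu(dx)\le CR^{2d}$.
\item[c)] Let $x,y\in B_r\cap B_R$ satisfy $\int_{B_r}p(x,y')\,\nu(dy')\ge\frac12$ and $\int_{B_r}p(x',y)\,\mu(dx')\ge\frac12$. Then $p(x,y)\ge\frac14e^{-4r^2}$.
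\end{enumerate}
\end{lem}

\begin{proof}
Partition $A$ into at most $C\rho^{2d}$ Borel sets $D$ of diameter at most $1/\rho$. Those with $\Gamma(D\times S)=0$ contribute nothing and are discarded. For $x,x'\in D$ and $y,y'\in S$, the exponential in \eqref{eq:cross} is at most $e^2$. Integrating over $(x',y')\in D\times S$ gives
\begin{equation}\label{eq:block}
p(x,y)\,\Gamma(D\times S)\le e^2P(x,S),\qquad x\in D,\ y\in S .
\end{equation}
Thus $\int_Sp(x,y)^2\nu(dy)\le e^2P(x,S)^2/\Gamma(D\times S)$. The contribution of $D$ to the left side of a) is then at most $e\,\Gamma(D\times S)^{1/2}$. Summing over $D$ with Cauchy--Schwarz proves a).

With $\rho=R$ and $A=S=B_R$, \eqref{eq:block} reads $p(x,y)\le e^2/\mu(D)$. This proves the second inequality in b). The first holds because $\int p(x,y)\nu(dy)=1$.

For c), the exponential in \eqref{eq:cross} is at least $e^{-4r^2}$ when all four points lie in $B_r$. Integrating over $(x',y')\in B_r\times B_r$ gives $p(x,y)\,\Gamma(B_r\times B_r)\ge\frac14e^{-4r^2}$.
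\end{proof}

\end{document}
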